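# A Short Complexity Proof for the Dynamic Large-Update Primal-Dual Interior-Point Method for Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng and Terlaky proposed a large-update interior-point method for linear optimization that needs no inner iterations, and established an $\mathcal O(n^{2/3}\log\frac n\varepsilon)$ iteration bound for it. We give a short, self-contained proof of this result, with their default step size and their guaranteed decrease of the proximity function. As in their work, the method starts from a strictly feasible point in a neighborhood of the central path with parameter $\tau\ge10$. The bound has the stated form when $\tau$ is fixed and the initial duality gap is $\mathcal O(n)$. The proof follows two sums along the step: the sum of the complementarity products and the sum of their reciprocals. The first is linear in the step size, and the second is controlled by an elementary quadratic inequality. The same argument allows a longer default step, which lowers the dependence of the bound on $\tau$ from $\tau^{5/3}$ to $\tau$.

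**Keywords:** Linear Optimization, Primal-Dual Interior-Point Method, Large Update, Proximity Function, Iteration Bound.

*AMS Subject Classification:* 90C05, 90C51

## 1 Introduction

The modern theory of interior-point methods (IPMs) for linear optimization (LO) goes back to Karmarkar [2], and is presented in the books [6, 8]. We consider the pair of problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. A triple $(x,y,s)$ is *strictly feasible* if it satisfies the equations of both problems and $x,s>0$. We assume that such a triple exists. Then for every $\mu>0$ exactly one strictly feasible triple has $x_is_i=\mu$ for all $i$, and these triples form the central path.

A primal-dual IPM repeatedly selects a target $\mu$ and moves toward the corresponding point of the path. It is a large-update method if the target is at most a fixed fraction of $x^Ts/n$. With the classical Newton direction, the standard bound for such methods is $\mathcal O(n\log\frac n\varepsilon)$ iterations, whereas small updates give $\mathcal O(\sqrt n\log\frac n\varepsilon)$.

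Peng, Roos and Terlaky [3] reduced this difference by deriving new directions from self-regular proximity functions. One such function is

$$\Phi(x,s,\mu):=\tfrac12\|v-v^{-1}\|^2,\qquad v:=\sqrt{xs/\mu},$$

and its direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu^2(xs)^{-1}-xs. \tag{1}$$

Their scheme recenters by inner iterations after each update. Peng and Terlaky [4] removed the inner iterations by choosing the target anew at every step, and obtained an $\mathcal O(n^{2/3}\log\frac n\varepsilon)$ bound. Salahi and Terlaky [7] extended this approach to a family of proximity functions. Other algorithms in large neighborhoods have better bounds [1, 5]. Our subject is the algorithm of [4] and its analysis.

The proof in [4] studies $\Phi$ along the step for three values of its last argument, and distinguishes three positions of the iterate. It integrates a bound on the second derivative twice, locates the minimizer or a zero of the resulting majorant, and draws on several technical lemmas from [3] and [6].

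We replace these estimates by one lemma. For every value of its last argument, $\Phi+n$ is a linear combination of $\sum_i x_is_i$ and $\sum_i (x_is_i)^{-1}$, while the neighborhood is defined by the product of these two sums. Lemma 2.2 describes how the sums change in a step. A weighted sum of its estimates gives the decrease of $\Phi$, and their product keeps the iterate in the neighborhood. The iteration bound then follows by rescaling the last argument of $\Phi$. Under the assumptions of [4], namely $\tau\ge10$ and a strictly feasible start in the neighborhood, this recovers the bound for every step size rule that achieves the decrease guaranteed there. The proof uses no derivatives and no results from the papers cited.

Several ingredients are taken from earlier work. The algorithm, the form of the step size and the use of the parameter $\mu_t$ to measure progress are due to [4]. So are the bounds on $\mu_t$ in Proposition 2.1, the crude estimate (9) with its use in the easy case of Theorem 3.2, and the idea of discarding a favorable duality gap term when passing from the target to $\mu_t$. Separating the primal and dual factors by the arithmetic-geometric mean inequality is a device of [3]. Bounding a barrier term by a quadratic near the current point is as old as [2]. Our contribution is the estimate (10) and the short route from it to the theorem.

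Section 2 treats the target and the effect of one step. Section 3 states the algorithm and proves its complexity, and Section 4 contains some closing comments.

Products, quotients and powers of vectors are taken coordinatewise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. Numbered items of [4] refer to the report version.

## 2 Properties of the Target and the Search Direction

Fix $\tau\ge10$ and put $T:=(\tau-1)n/2$. For a strictly feasible triple, let

$$\mu_{gap}:=\frac{x^Ts}{n},\qquad \mu_h:=\frac{n}{\sum_i (x_is_i)^{-1}},\qquad \tau_0:=\frac{\mu_{gap}}{\mu_h}.$$

Expanding the square in the definition of $\Phi$ gives

$$\Phi(x,s,\nu)=\frac n2\left(\frac{\mu_{gap}}{\nu}+\frac{\nu}{\mu_h}\right)-n,\qquad \nu>0. \tag{2}$$

The neighborhood $\mathcal N$ consists of the strictly feasible triples with $\tau_0\le\tau$. By (2), this condition is equivalent to $\Phi(x,s,\mu_{gap})=\Phi(x,s,\mu_h)\le T$.

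For the rest of this section let $(x,y,s)\in\mathcal N$, and define

$$\mu_t:=\min\{\nu>0:\ \Phi(x,s,\nu)\le T\}. \tag{3}$$

The set in (3) contains $\mu_h$, and $\Phi(x,s,\nu)\to\infty$ as $\nu\to0$. Hence the minimum exists, $\mu_t\le\mu_h$, and $\Phi(x,s,\mu_t)=T$. Solving the last equation gives $\mu_t=2\mu_{gap}/\big(\tau+1+\sqrt{(\tau+1)^2-4\tau_0}\big)$, which is the definition used in [4]. The target is

$$\mu:=\begin{cases}\mu_t&\text{if }\tau_0<\tau/2,\\ \mu_h&\text{if }\tau_0\ge\tau/2.\end{cases} \tag{4}$$

**Proposition 2.1** *We have*

$$\tau\mu_t\le\mu_{gap}\le(\tau+1)\mu_t \tag{5}$$

*and*

$$\tfrac5{11}\mu\le\mu_t\le\mu\le\mu_h,\qquad \mu_{gap}\ge\tfrac\tau2\mu,\qquad \Phi(x,s,\mu)\ge\tfrac{\tau-2}{4}\,n. \tag{6}$$

**Proof:** The equation $\Phi(x,s,\mu_t)=T$ reads $\mu_{gap}/\mu_t+\mu_t/\mu_h=\tau+1$. Since $0<\mu_t/\mu_h\le1$, this gives (5). The last two inequalities in (6) follow from (5) and $\Phi(x,s,\mu_t)=T$ when $\tau_0<\tau/2$, and from (2) and (4) otherwise. Finally, $\mu_t\le\mu\le\mu_h$ by (4), and $\mu_t\ge\frac{\mu_{gap}}{\tau+1}\ge\frac{\tau}{2(\tau+1)}\mu\ge\frac5{11}\mu$. $\square$

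From now on $v$ and $(\Delta x,\Delta y,\Delta s)$ belong to the target (4). We write

$$G:=\|v\|^2,\qquad H:=\|v^{-1}\|^2,\qquad K:=\|v^{-3}\|^2,\qquad \sigma:=\|v^{-3}-v\|,$$

so that $\sigma^2=(G-H)+(K-H)$. By (6), $G=n\mu_{gap}/\mu\ge5n$ and $H=n\mu/\mu_h\le n$. Also $|v_i^{-3}-v_i|=(1+v_i^{-2})|v_i^{-1}-v_i|$, which implies $\sigma^2\ge2\Phi(x,s,\mu)$. Consequently

$$G\ge2H,\qquad K\le\sigma^2,\qquad \sigma^2\ge\tfrac{\tau-2}{2}\,n. \tag{7}$$

Let $x(\alpha):=x+\alpha\Delta x$, and define $y(\alpha)$ and $s(\alpha)$ likewise. Keeping $\mu$ fixed, put

$$G(\alpha):=\sum_i\frac{x_i(\alpha)s_i(\alpha)}{\mu},\qquad H(\alpha):=\sum_i\frac{\mu}{x_i(\alpha)s_i(\alpha)}.$$

Thus $G(0)=G$ and $H(0)=H$. The next lemma contains all that we need to know about the direction.

**Lemma 2.2** *Let $\alpha=\beta\sigma^{-4/3}$ with $0<\beta\le\frac16$. Then $(x(\alpha),y(\alpha),s(\alpha))$ is strictly feasible, and*

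$$G(\alpha)=G-\alpha(G-H), \tag{8}$$

$$H(\alpha)\le(1-\beta)^{-2}H, \tag{9}$$

$$H(\alpha)\le H-\alpha(K-H)+2\alpha\beta\,(K\sigma)^{2/3}. \tag{10}$$

**Proof:** Put $p:=\alpha\Delta x/x$ and $q:=\alpha\Delta s/s$, so that $x(\alpha)s(\alpha)/\mu=v^2(e+p)(e+q)$. The first two equations of (1) preserve the linear constraints and imply $\Delta x^T\Delta s=0$. Together with the third equation, this gives

$$p+q=\alpha(v^{-4}-e),\qquad \sum_iv_i^2p_iq_i=0.$$

These relations yield (8), and also

$$\sum_iv_i^2(p_i^2+q_i^2)=\sum_iv_i^2(p_i+q_i)^2=\alpha^2\sigma^2. \tag{11}$$

Since $v_i^{-6}\le K\le\sigma^2$, it follows that $p_i^2+q_i^2\le\alpha^2\sigma^{8/3}=\beta^2$. So $|p_i|,|q_i|\le\beta$, which proves strict feasibility and (9).

For $a\ge-\frac16$ we have $(1+a)^2(1-2a+4a^2)=1+a^2(1+6a+4a^2)\ge1$. Therefore

$$\frac1{(1+p_i)(1+q_i)}\le\frac1{2(1+p_i)^2}+\frac1{2(1+q_i)^2}\le1-(p_i+q_i)+2(p_i^2+q_i^2).$$

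Multiply by $v_i^{-2}$ and sum over $i$. The linear terms contribute $-\alpha(K-H)$. By (11) and $v_i^{-4}\le K^{2/3}$, the quadratic terms contribute at most $2K^{2/3}\alpha^2\sigma^2=2\alpha\beta(K\sigma)^{2/3}$. This is (10). $\square$

## 3 Complexity of the Dynamic Large-Update IPM

We now state the method of [4], making the required decrease explicit through a parameter $\gamma$. By (6), every target is at most $\mu_{gap}/5$, so every update is large.

---

**The Dynamic Algorithm for LO**

**Input:** $\tau\ge10$; $\ \varepsilon>0$; $\ 0<\gamma\le\frac15\tau^{-1/3}$; $\ (x,y,s)=(x^0,y^0,s^0)\in\mathcal N$.

**while** $x^Ts\ge\varepsilon$ **do**

1. Compute $\mu_t$ from (3) and $\mu$ from (4), and solve (1).
2. Choose any $\alpha>0$ such that $(x(\alpha),y(\alpha),s(\alpha))\in\mathcal N$ and
$$\Phi(x(\alpha),s(\alpha),\mu_t)\le T-\tfrac\gamma6\,T^{1/3}. \tag{12}$$
3. Set $(x,y,s):=(x(\alpha),y(\alpha),s(\alpha))$.

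**end**

---

**Remark 3.1** *The decrease guaranteed in [4, Theorem 3.7] is $\min\{\frac1{54},\frac1{9(\tau+1)}\}T^{1/3}$. For $\tau\ge10$ this is (12) with $\gamma=\gamma_0:=\frac{2}{3(\tau+1)}$. The default step size there is $\beta^*\sigma^{-4/3}$ with $\beta^*:=\min\{\frac1{16},\frac2{3\tau}\}$. Since $\gamma_0\le\beta^*\le\frac15\tau^{-1/3}$, that theorem is a special case of the next one.*

**Theorem 3.2** *Let $\tau\ge10$, $(x,y,s)\in\mathcal N$, and $\alpha=\beta\sigma^{-4/3}$ with $0<\beta\le\frac15\tau^{-1/3}$. Then $\alpha<1$, $(x(\alpha),y(\alpha),s(\alpha))\in\mathcal N$, and*

$$\Phi(x(\alpha),s(\alpha),\mu_t)\le T-\tfrac\beta6\,T^{1/3}.$$

**Proof:** We have $\beta\le\frac1{10}$, so Lemma 2.2 applies. Also $\alpha\le\beta$, because $\sigma\ge1$ by (7).

*The decrease.* Let $\rho:=\mu_t/\mu$, which lies in $[\frac5{11},1]$ by (6). By (2),

$$2\Phi(x(\alpha),s(\alpha),\mu_t)=\rho^{-1}G(\alpha)+\rho H(\alpha)-2n,$$

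and at $\alpha=0$ this equals $2T$. From (7) we get $(K\sigma)^{2/3}\le\sigma^2$ and $\rho^{-1}(G-H)\ge\rho(G-H)$. Hence (8) and (10) give

$$T-\Phi(x(\alpha),s(\alpha),\mu_t)\ge\frac{\alpha\rho}2\Big[(G-H)+(K-H)-2\beta\sigma^2\Big]=\frac\rho2(1-2\beta)\,\beta\sigma^{2/3}\ge\frac2{11}\beta\sigma^{2/3}.$$

By (7), $\sigma^2\ge\frac89T\ge(\frac{11}{12})^3T$, so the right-hand side is at least $\frac\beta6T^{1/3}$.

*The neighborhood.* We know that $GH=\tau_0n^2$, and we must show that $G(\alpha)H(\alpha)\le\tau n^2$. By (7) and (8), $G(\alpha)\le(1-\frac\alpha2)G$.

If $\tau_0<\tau/2$, then (9) gives $H(\alpha)\le2H$, and so $G(\alpha)H(\alpha)\le2\tau_0n^2<\tau n^2$.

If $\tau_0\ge\tau/2$, then $\mu=\mu_h$, so $H=n$ and $G\le\tau n$. The power mean inequality gives $K\ge H^3/n^2=n$. Thus $\sigma^2\le(\tau-2)n+K\le\tau K$, and

$$2\beta(K\sigma)^{2/3}\le2\beta\tau^{1/3}K\le K/2.$$

Now (10) gives $H(\alpha)\le H+\alpha(H-K/2)\le(1+\frac\alpha2)H$. Therefore $G(\alpha)H(\alpha)\le GH\le\tau n^2$. $\square$

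In particular, step 2 of the algorithm can always be carried out. It remains to count the iterations.

**Theorem 3.3** *Let $\tau\ge10$, $0<\gamma\le\frac15\tau^{-1/3}$, $(x^0,y^0,s^0)\in\mathcal N$ and $0<\varepsilon\le(x^0)^Ts^0$. For any choice of step sizes allowed in step 2, the algorithm stops after at most*

$$\left\lceil\frac5\gamma\,(\tau n)^{2/3}\log\frac{2\,(x^0)^Ts^0}{\varepsilon}\right\rceil$$

*iterations.*

**Proof:** Let $\theta:=\frac\gamma6T^{1/3}/(T+n)$. From $T\ge\frac{27}{64}\tau n$ and $T+n\le\frac{11}{20}\tau n$ we obtain $\theta\ge\frac\gamma5(\tau n)^{-2/3}$. Clearly $\theta<1$.

Consider one iteration, and mark the quantities at the new iterate by $+$. By (2), multiplying $\nu$ by $1-\theta$ multiplies $\Phi+n$ by at most $(1-\theta)^{-1}$. With (12), this gives

$$\Phi(x^+,s^+,(1-\theta)\mu_t)+n\le\frac{T+n-\frac\gamma6T^{1/3}}{1-\theta}=T+n.$$

The definition (3) now shows that $\mu_t^+\le(1-\theta)\mu_t$. Applying (5) at the initial point and at the $k$-th iterate, we find

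$$(x^k)^Ts^k\le\frac{\tau+1}{\tau}(1-\theta)^k(x^0)^Ts^0<2\exp(-k\theta)\,(x^0)^Ts^0.$$

The last expression is at most $\varepsilon$ once $k$ reaches the stated number. $\square$

Take $\gamma=\gamma_0$, fix $\tau$, and let $(x^0)^Ts^0=\mathcal O(n)$. Then Theorem 3.3 is the $\mathcal O(n^{2/3}\log\frac n\varepsilon)$ bound of [4]. For general $\tau$, the factor in front of the logarithm is $\frac{15}2(\tau+1)(\tau n)^{2/3}$. With the longer step $\alpha=\frac15\tau^{-1/3}\sigma^{-4/3}$, we may take $\gamma=\frac15\tau^{-1/3}$, and the factor becomes $25\,\tau n^{2/3}$.

## 4 Concluding Remarks

The analysis rests on the identity (8) and the inequality (10). The error term of (10) is compared with $\sigma^2$ to obtain the decrease, and with $K$ to stay in the neighborhood. The exponent $\frac43$ in the step size comes from the bound $v_i^{-6}\le\sigma^2$, which holds because the update is large.

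For default step sizes, the short proof loses only a constant factor. Suppose that every step has the form $\alpha=\beta\sigma^{-4/3}$, with a fixed $\beta$ as in Theorem 3.2. By (7), $\alpha\le2\beta(\tau n)^{-2/3}$. By (8), each step multiplies the duality gap by at least $1-\alpha\ge\exp(-\frac32\alpha)$, where we use $\alpha\le\frac1{10}$. On every instance, the algorithm therefore needs at least

$$\frac1{3\beta}(\tau n)^{2/3}\log\frac{(x^0)^Ts^0}{\varepsilon}$$

iterations. For $\varepsilon\le\frac12(x^0)^Ts^0$, this matches Theorem 3.3 with $\gamma=\beta$ up to an absolute constant. A better order for this algorithm can thus come only from longer steps, such as those found by a line search. We do not settle whether a line search improves the worst case.

We have treated only the proximity function of [4] and feasible starting points. It would be of interest to see whether the family of methods in [7] admits an equally short analysis.
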